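# Interference Networks with General Message Sets: A Short Achievability Proof by Rejection Sampling

Claude

*Autonomous unpublished manuscript*

*Abstract*—Khosravi-Farsani and Marvasti gave an achievable rate region for the two-transmitter/two-receiver Interference Network with General Message Sets (IN-GMS), which carries nine messages. This paper gives a short, self-contained proof for the whole region in the original setting of memoryless networks with finite alphabets. Sequences receive random labels, and each encoder draws samples from the desired joint distribution until their labels equal its messages. Because the number of trials is capped, a union bound reduces the decoding analysis to the i.i.d. case at the cost of a constant factor. One counting argument and one second moment finish the proof. No covering, packing or Markov lemma is invoked, and no distribution is approximated. The only limit theorem used is the weak law of large numbers.

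## I. INTRODUCTION

Many single-hop channel models differ only in which transmitters know a message and which receivers want it. Khosravi-Farsani and Marvasti [1] gathered these models into the IN-GMS. Their main theorem is an achievable rate region for two transmitters and two receivers.

Their proof arranges three copies of Marton's broadcast code [2] in the superposition pattern of Slepian and Wolf [3]. It invokes the mutual covering lemma, a three-variable covering lemma for superimposed codewords, and the Markov lemma (see [4]). It then treats thirteen types of wrong codeword per receiver. This last step also needs care, since selecting a codeword from a bin makes the channel output depend on the other codewords of that bin [5]–[7].

In this paper, we prove the same theorem without a layered codebook. The encoders search for samples whose random labels equal the messages, and the analysis has three parts:

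1. A union bound over the trials shows that the transmitted sequences are at most a constant times more likely than under the i.i.d. distribution.
2. A count of the competing sequences bounds the decoding error.
3. A second moment shows that the searches succeed.

Several general methods have appeared since [1]. Rini and Goldsmith [8], Lee and Chung [6], and Romero and Varanasi [9] keep layered codebooks and extend the covering analysis to general superposition structures. The stochastic coders of Yassaee, Aref and Gohari [10] avoid covering and packing lemmas. They keep the codebooks and bin indices, and bound products of ratios of random sums by Jensen's inequality. The one-shot theorem of Liu and Li [11] generates one auxiliary variable per node and decodes in a prescribed order. Its authors note that it is asymptotically weaker than [6].

The closest route to the theorem is random binning, as developed by Muramatsu and Miyake [12] and by Yassaee, Aref and Gohari [13]. Muramatsu [14] treats general message sets in this way, and the theorem can be deduced from his result by using nested auxiliary variables in our Lemma 1. On this route, each variable has a message index and a second, shared index. The encoders sample from the posterior distribution given these indices. One must then prove that the indices are nearly uniform, and transfer the error bound from an auxiliary source coding problem to the actual code. Our proof needs no shared index, posterior sampling or approximation theorem. The transfer is replaced by the union bound (10).

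The ingredients have the following origins. Reading messages as bin indices comes from [12], [13], and replacing superposition by the binning of nested tuples comes from [13]. Sampling until a hash equals the message is the steganographic encoder of Hopper, Langford and von Ahn [15]. Overcounting the encoder's possible choices is due to Radhakrishnan, Sen and Warsi [7], who apply it to a two-message Marton codebook with carefully tuned bin sizes. The count is Cover's argument for the Slepian–Wolf theorem [16], and the use of a second moment for covering goes back to El Gamal and van der Meulen [17].

Our contribution is the combination. The cap on the trials makes overcounting work for every admissible choice of binning rates, without tuning. The resulting bounds multiply across the transmitters, which removes the Markov lemma and the dependence within a bin in one step.

Section II fixes the model and notation. Section III states and proves the theorem. The Appendix contains the chain-rule calculation that rewrites the constraints of [1] in terms of entropies.

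## II. PRELIMINARIES AND DEFINITIONS

All Random Variables (RVs) have finite alphabets, logarithms are to base 2, and $[1:K]=\{1,\dots,K\}$.

**Interference Networks with General Message Sets:** The channel $\mathbb P(y_1,y_2|x_1,x_2)$ is memoryless. The messages are indexed by the set $\mathcal V$ of the nine pairs $v=ij$ with $i,j\in\{0,1,2\}$. At block length $n$ they are independent, and $M_v$ is uniform on $[1:N_v]$, where $N_v=\lceil 2^{nR_v}\rceil$. Put

$$G_i=\{i0,i1,i2\},\quad i=0,1,2,\qquad\qquad D_j=\{00,10,20,0j,1j,2j\},\quad j=1,2 .$$

Transmitter $i\in\{1,2\}$ knows the messages in $G_0\cup G_i$, and receiver $j$ must recover those in $D_j$. A rate tuple is *achievable* if there are deterministic codes whose average error probability tends to zero as $n\to\infty$.

**Auxiliary variables:** We consider joint distributions of the form

$$P_{W_0U_0V_0}\;P_{X_1W_1U_1V_1|W_0U_0V_0}\;P_{X_2W_2U_2V_2|W_0U_0V_0}\;\mathbb P_{Y_1Y_2|X_1X_2}.\tag{1}$$

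Write $(A_{i0},A_{i1},A_{i2})=(W_i,U_i,V_i)$ and $A_S=(A_v:v\in S)$. Let $C_0$ be a constant, and let $C_1=C_2=A_{G_0}$. Sums of rates are written as $R(S)=\sum_{v\in S}R_v$, and products of sizes as $N_S=\prod_{v\in S}N_v$.

**Lower sets:** Order $\mathcal V$ by setting $kl\preceq ij$ when $k\in\{0,i\}$ and $l\in\{0,j\}$. This is the superposition order of [1]. Write $A_{\preceq v}=(A_u:u\preceq v)$, and define $A_{\prec v}$ in the same way. For example, $A_{\preceq 11}=(W_0,U_0,W_1,U_1)$.

A subset $S$ of $G\subseteq\mathcal V$ is a *lower set of $G$* if $v\in S$, $u\in G$ and $u\preceq v$ imply $u\in S$. Each $G_i$ has four nonempty lower sets, namely its subsets containing $i0$. The lower sets of $D_1$, named by their variables, are:

- the empty set;
- $W_0$ with any subset of $\{W_1,W_2\}$;
- $W_0,U_0$ with one of $\emptyset$, $\{W_i\}$, $\{W_i,U_i\}$ for each $i=1,2$.

Thus $D_1$ has thirteen proper lower sets, and by symmetry so does $D_2$.

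## III. MAIN RESULTS

To motivate the scheme, consider a point-to-point channel. Give each input sequence a random label in $[1:L]$, and regard the first $N$ labels as messages. The encoder draws i.i.d. input sequences until one carries its message. About $L$ trials suffice if $L$ is well below $2^{nH(X)}$. The receiver has about $2^{nH(X|Y)}$ candidates and discards those whose labels are not messages. A wrong candidate survives with probability $N/L$, so decoding succeeds if $L/N$ is well above $2^{nH(X|Y)}$. These two conditions give the rate $I(X;Y)$. For the IN-GMS, we run this search three times, with three labels in each search.

To state the region, define

$$\begin{aligned}
\theta_1&=I(U_0;W_1|W_0), & \theta_2&=I(U_0;W_2|W_0),\\
\theta_3&=I(W_1;W_2|W_0,U_0), & \theta_4&=I(U_0;W_1,W_2|W_0),\\
\theta_5&=I(U_1;W_2|W_0,U_0,W_1), & \theta_6&=I(U_2;W_1|W_0,U_0,W_2),\\
\theta_7&=I(U_1;U_2|W_0,U_0,W_1,W_2), & \Theta&=\theta_1+\theta_2+\theta_3+\theta_5+\theta_6+\theta_7 .
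\end{aligned}\tag{2}$$

| Row | $A_T$ | $A_S$ | $\tau$ |
|---|---|---|---|
| 1 | $U_1$ | $W_0,U_0,W_1,W_2,U_2$ | $\theta_5+\theta_7$ |
| 2 | $U_2$ | $W_0,U_0,W_1,W_2,U_1$ | $\theta_6+\theta_7$ |
| 3 | $U_1,U_2$ | $W_0,U_0,W_1,W_2$ | $\theta_5+\theta_6+\theta_7$ |
| 4 | $W_1,U_1$ | $W_0,U_0,W_2,U_2$ | $\Theta-\theta_2$ |
| 5 | $W_2,U_2$ | $W_0,U_0,W_1,U_1$ | $\Theta-\theta_1$ |
| 6 | $W_1,U_1,U_2$ | $W_0,U_0,W_2$ | $\Theta-\theta_2$ |
| 7 | $U_1,W_2,U_2$ | $W_0,U_0,W_1$ | $\Theta-\theta_1$ |
| 8 | $U_0,U_1,U_2$ | $W_0,W_1,W_2$ | $\theta_4+\theta_5+\theta_6+\theta_7$ |
| 9 | $W_1,U_1,W_2,U_2$ | $W_0,U_0$ | $\Theta$ |
| 10 | $U_0,W_1,U_1,U_2$ | $W_0,W_2$ | $\Theta$ |
| 11 | $U_0,U_1,W_2,U_2$ | $W_0,W_1$ | $\Theta$ |
| 12 | $U_0,W_1,U_1,W_2,U_2$ | $W_0$ | $\Theta$ |
| 13 | $W_0,U_0,W_1,U_1,W_2,U_2$ | none | $\Theta$ |

Table 1. The proper lower sets $S$ of $D_1$, their complements $T=D_1\setminus S$, and the terms $\tau$.

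**Theorem 1)** ([1, Theorem 1]) Consider a memoryless two-transmitter/two-receiver IN-GMS with finite alphabets, and a distribution of the form (1). A tuple $(R_v)\in\mathbb R_+^9$ is achievable if there are numbers $B_v\ge0$, with $B_{00}=0$, that satisfy the following conditions. First, for $i=1,2$,

$$\begin{aligned}
B_{01}+B_{02}&\ge I(U_0;V_0|W_0),\\
B_{i0}&\ge I(U_0,V_0;W_i|W_0),\\
B_{i0}+B_{i1}&\ge I(U_0,V_0;W_i|W_0)+I(V_0;U_i|W_0,U_0,W_i),\\
B_{i0}+B_{i2}&\ge I(U_0,V_0;W_i|W_0)+I(U_0;V_i|W_0,V_0,W_i),\\
B_{i0}+B_{i1}+B_{i2}&\ge I(U_0,V_0;W_i|W_0)+I(V_0;U_i|W_0,U_0,W_i)\\
&\qquad+I(U_0,U_i;V_i|W_0,V_0,W_i).
\end{aligned}\tag{3}$$

Second, for each row of Table 1,

$$R(T)+B(T)<I(A_T;Y_1|A_S)+\tau .\tag{4}$$

Third, the same thirteen inequalities hold for receiver 2. That is, in (2), (4) and Table 1, $Y_1$ is replaced by $Y_2$, each $U_i$ by $V_i$, and each index $i1$ by $i2$.

*Remarks:*

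1. The union of these tuples over (1) is exactly the region $\mathfrak R_i^{IN-GMS}$ of [1, (7)–(10)]. Row $k$ of Table 1 is the constraint for the event $E_k^d$ there. Our $\theta_2$ is printed with the subscript $Y_2$ in [1, (8)] and used with the subscript $Y_1$ in [1, (9)].
2. Finite alphabets are also the setting of [1], whose proof uses letter-typical sequences.

*Proof of Theorem 1)*

We use the constraints in the following form.

*Lemma 1)* Under the hypotheses of Theorem 1, there are a distribution of the form (1), possibly with larger auxiliary alphabets, and numbers $r_v>R_v$ such that

$$r(S)<H(A_S|C_i)\tag{5}$$

for $i=0,1,2$ and every nonempty lower set $S$ of $G_i$, and

$$r(T)-R(T)>H(A_T|A_S,Y_j)\tag{6}$$

for $j=1,2$ and every proper lower set $S$ of $D_j$, with $T=D_j\setminus S$.

The lemma is a change of variables, carried out in the Appendix. From now on, $P$ denotes the $n$-fold product of its distribution, and $a_v,x_i,y_j$ denote $n$-sequences. Put $L_v=\lceil2^{nr_v}\rceil\ge N_v$, and fix a positive integer $K$.

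*Labels:* For every $v$ and every value of the tuple $a_{\preceq v}$, draw an independent uniform label from $[1:L_v]$. Denote it by $\phi_v(a)$, where $a$ is any tuple containing $a_{\preceq v}$.

*Encoding steps:* Let $m=(m_v)$ be the messages. Both transmitters perform Step 0, and transmitter $i$ then performs Step $i$. The three steps follow one rule.

*Step $i$, for $i=0,1,2$:* Let $c$ be empty if $i=0$, and otherwise let it be the triple kept in Step 0. Draw $KL_{G_i}$ independent samples from $P(a_{G_i}|c)$. Call a sample a *hit* if $\phi_v(c,a_{G_i})=m_v$ for all $v\in G_i$. Keep the first hit. The step fails if there is none.

Transmitter $i$ sends a sequence drawn from $P(x_i|a_{G_0},a_{G_i})$, using the two kept triples. If one of its steps fails, it sends a fixed sequence.

All these draws are made in advance and are part of the random code. Those of Step 0 are made once for each $m_{G_0}$, and the remaining draws of transmitter $i$ once for each $(m_{G_0},m_{G_i})$. Hence both transmitters keep the same triple in Step 0, and every realization of the code is deterministic.

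*Decoding steps:* Given $y_j$, receiver $j$ lists all tuples $a_{D_j}$ with $P(a_{D_j},y_j)>0$ and

$$P(a_T|a_S,y_j)\ge K^4N_T/L_T\quad\text{for all pairs }(S,T)\text{ in (6)}.\tag{7}$$

Call a listed tuple *valid* if $\phi_v(a_{D_j})\le N_v$ for all $v\in D_j$. If exactly one listed tuple is valid, the receiver outputs its six labels. Otherwise it outputs a fixed guess.

*Analysis of error probability:* Fix $m$. Call a sample of Step $i$ *light* if

$$L_S\,P(a_S|c)\le 1/K\quad\text{for all nonempty lower sets }S\text{ of }G_i.\tag{8}$$

Let $\delta_n$ be the probability that $(a,y_1,y_2)$, drawn from $P$, violates (7) for some $j$ or (8) for some $i$. By the weak law of large numbers, $-\frac1n\log P(a_S|c)$ and $-\frac1n\log P(a_T|a_S,y_j)$ converge in probability to the entropies in (5) and (6). Those inequalities are strict, so $\delta_n\to0$ for fixed $K$.

We use one property of the labels. Take $G=D_j$ or $G=G_i$, and two fixed tuples $a,a'$, which in the second case include the same $c$. Their *agreement set* is

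$$S=\{v\in G:\ a'_{\preceq v}=a_{\preceq v}\}.\tag{9}$$

It is a lower set of $G$, and $a'_S=a_S$. The two tuples have the same labels on $S$. The labels of $a'$ on $G\setminus S$ are uniform, and are independent of one another and of all labels of $a$.

*1) Union bound over the trials.* Condition on all the labels $\phi$. Given $c$, Step $i$ can keep a triple only if that triple is a hit and occurs among the samples. It occurs with probability at most $KL_{G_i}P(a_{G_i}|c)$. Steps 1 and 2 use independent samples given $c$. Multiplying the three bounds and using (1), with $y=(y_1,y_2)$, gives

$$Pr(a\text{ is kept and }y\text{ is received}\mid\phi)\le K^3L_{\mathcal V}\,P(a,y)\,\mathbf 1\{\phi(a)=m\}.\tag{10}$$

The event $\phi(a)=m$ has probability $1/L_{\mathcal V}$. Let $E^d$ be the event that all three steps succeed and some receiver errs. The decoders depend only on $\phi$ and $y$, so averaging over $\phi$ yields

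$$Pr(E^d)\le K^3\sum_{a,y}P(a,y)\,Pr\big(\text{some decoder errs on }y\mid\phi(a)=m\big).\tag{11}$$

In the last probability, $a$ and $y$ are fixed and only the labels are random. The same argument for Step 0 alone gives

$$Pr(\text{Step 0 keeps }c)\le KP(c).\tag{12}$$

*2) Decoding errors.* The pairs $(a,y)$ that violate (7) contribute at most $K^3\delta_n$ to (11). Fix any other pair with $P(a,y)>0$, and condition on $\phi(a)=m$. Then $a_{D_j}$ is listed and valid. Receiver $j$ can therefore err only if another listed tuple $a'$ is valid.

The agreement set $S$ of $a$ and $a'$ is a proper lower set of $D_j$. Since $P(\cdot|a_S,y_j)$ sums to one, (7) allows at most $L_T/(K^4N_T)$ listed tuples with this agreement set. Each is valid with probability $N_T/L_T$. Summing over thirteen sets and two receivers, we obtain

$$Pr(E^d)\le K^3\delta_n+K^3\cdot\frac{26}{K^4}=K^3\delta_n+\frac{26}{K}.\tag{13}$$

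*3) Encoding errors.* Consider Step $i$. If $i\ne0$, condition on Step 0 keeping $c$. This event does not involve the labels $\phi_v$ with $v\in G_i$, so they remain independent and uniform. Put $L=L_{G_i}$. Let $p(c)$ be the probability that a sample is light, and let $Z$ be the number of trials that give a light hit. Each sample is a hit with probability $1/L$, so $\mathbb EZ=Kp(c)$.

Suppose one trial gives a light hit $a$. Another trial has agreement set $S$ with it with probability at most $P(a_S|c)$, and is then a hit with probability $L_S/L$. By (8), the second trial is a hit with probability at most

$$\frac1L\sum_S L_SP(a_S|c)\le\frac1L\Big(1+\frac4K\Big).$$

Here $S$ runs over the five lower sets of $G_i$, and the empty set contributes the term 1. There are at most $(KL)^2$ ordered pairs of distinct trials, so $\mathbb E[Z(Z-1)]\le K^2+4K$. Hence $\mathbb EZ^2\le K^2+5K$, and

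$$Pr(Z=0)\le\mathbb E\big[(1-Z/K)^2\big]\le2\big(1-p(c)\big)+\frac5K.\tag{14}$$

We have $\sum_cP(c)(1-p(c))\le\delta_n$. Averaging (14) over $c$, using (12) when $i\neq0$, shows that Step $i$ is reached and fails with probability at most $2K\delta_n+5/K$.

Adding the three encoding errors to (13), the error probability averaged over the random code is at most

$$(K^3+6K)\,\delta_n+\frac{41}{K}.\tag{15}$$

This holds for every $m$, so some deterministic code has average error probability at most (15). Letting $n\to\infty$ and then $K\to\infty$ proves the theorem. ∎

## CONCLUSION

We proved that the full region of [1] is achievable for the finite-alphabet, memoryless IN-GMS with two transmitters and two receivers. The superposition order only specifies which sequences each label depends on. The correlation between the auxiliary sequences comes from sampling them jointly. Capping the number of trials then reduces the error analysis to a union bound, a count and a second moment.

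## APPENDIX

> *Proof of Lemma 1*

Put $h_v=H(A_v|A_{\prec v})$. We first show that the hypotheses of Theorem 1 can be written as

$$B(S)\ge h(S)-H(A_S|C_i),\tag{16}$$

$$R(T)+B(T)<h(T)-H(A_T|A_S,Y_j),\tag{17}$$

for the sets in (5) and (6), respectively.

*Encoding constraints:* Expand $H(A_S|C_i)$ by the chain rule in the order $W_i,U_i,V_i$. For $i=0$, the four inequalities (16) are $0\ge0$, $B_{01}\ge0$, $B_{02}\ge0$ and the first inequality of (3). For $i=1,2$, they are, term by term, the other four inequalities of (3).

*Decoding constraints:* By symmetry, take $j=1$. Put $\Delta(S)=h(S)-H(A_S)$. The right side of (17) equals

$$I(A_T;Y_1|A_S)+\Delta(D_1)-\Delta(S).$$

List the variables of a lower set $S$ in the order $W_0,U_0,W_1,W_2,U_1,U_2$. The chain rule gives

$$\Delta(S)=\sum_{v\in S}I\big(A_v;\text{ the earlier variables of }S\,\big|\,A_{\prec v}\big).$$

Thus $\Delta(D_1)=\theta_1+(\theta_2+\theta_3)+\theta_5+(\theta_6+\theta_7)=\Theta$, and the rows of Table 1 have the following values:

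| Rows | $\Delta(S)$ |
|---|---|
| 1 | $\theta_1+\theta_2+\theta_3+\theta_6$ |
| 2 | $\theta_1+\theta_2+\theta_3+\theta_5$ |
| 3 | $\theta_1+\theta_2+\theta_3$ |
| 4, 6 | $\theta_2$ |
| 5, 7 | $\theta_1$ |
| 8 | $I(W_1;W_2\mid W_0)$ |
| 9–13 | $0$ |

Expanding row 3 in the order $W_0,W_1,W_2,U_0$ instead shows that $\theta_1+\theta_2+\theta_3=I(W_1;W_2|W_0)+\theta_4$. Therefore $\Theta-\Delta(S)=\tau$ in every row, and (17) is (4).

*Choice of $r_v$:* Set $r_v=h_v-B_v-\epsilon$. Then (16) gives (5) for every $\epsilon>0$, and (17) gives (6) for small enough $\epsilon$.

To obtain $r_v>R_v$, we use a padding device from the random binning literature (see, e.g., [18]). Append $q$ fair bits to each $A_v$, all independent of one another and of the other RVs, and add $q$ to each $r_v$. The form (1) is preserved. Both sides of (5) increase by $q|S|$, and both sides of (6) by $q|T|$. For large $q$, we have $r_v>R_v$ for all $v$. ∎
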